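# GROUP BRIDGE ESTIMATION IN THE COX MODEL WITH GROUPS OF DIVERGING SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known limit theorem for the group bridge estimator in the Cox model requires the nonzero groups to have fixed size and the number of covariates to be $o(n^{1/4})$. We keep the nonzero coefficients fixed and let the groups that contain them grow. For bounded covariates under eigenvalue, moment and correlation conditions, and for a suitable penalty level, every global minimizer selects the correct groups with probability tending to one. The groups may have size $O(\sqrt n)$, and their number may be exponential in a power of $n$. When the added covariates in the nonzero groups are independent noise, we find the limit distribution at group sizes of order $\sqrt n$, for all but countably many limiting penalty levels. It differs from the known limit: the shrinkage solves a nonconvex scalar problem and can jump as the tuning parameter varies, and an additional drift appears. The order $\sqrt n$ is sharp in this design. For time-independent covariates and $m$ noise variables with $\sqrt n\ll m\ll n$, the best rate of the global minimizer over all tuning parameters is $n^{-1/2}(m/\sqrt n)^{1-\gamma}$ when the correct groups are supplied, where $\gamma$ is the bridge index.

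*Key words and phrases:* Bi-level selection, Cox regression, global minimizer, group bridge penalty, limit distribution, phase transition.

## 1. Introduction

Covariates in survival studies often come in groups, such as the genes of a pathway, and a relevant group may contain only a few relevant members. The penalties that Tibshirani (1997) and Fan and Li (2002) brought to the Cox model ignore this structure. The group bridge of Huang et al. (2009) uses it by penalizing the $L_1$ norm of each group raised to a power $\gamma\in(0,1)$. Wang et al. (2009) studied a closely related hierarchical penalty for Cox regression.

Huang, Liu, Liu, and Zhao (2014) gave the asymptotic theory of the group bridge in the Cox model. Their Theorem 2 states that the zero groups are removed with probability tending to one, and that the remaining coefficients have a root-$n$ limit of the type found by Knight and Fu (2000). It assumes $d_n^4/n\to0$, where $d_n$ is the number of covariates. It also fixes the covariates in the nonzero groups, and its conditions on the weights keep the number of groups bounded. Kim et al. (2026) recently obtained a limit of the same form for a multinomial model with $d_n<n$.

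More is known in high dimensions for other estimators. For the Cox model, Bradic, Fan, and Jiang (2011) treated folded concave penalties, Huang et al. (2013) treated the lasso, and Nishiyama (2026) minimized a bridge-type criterion near an initial estimator. For least squares, Zhang and Zhang (2012) studied global minimizers under concave penalties, and Hu et al. (2017) gave recovery bounds under concave group penalties. These results do not give the distribution of the group bridge estimator when a few signals lie in a large group, which is the natural setting for bi-level selection.

We take up this problem with bounded covariates and a fixed set of nonzero coefficients, and prove three results.

1. Under eigenvalue, moment and correlation conditions and a lower bound on the penalty, group selection is consistent for groups of size $O(\sqrt n)$, with $d_n$ possibly far larger than $n$. The criterion that defines the known limit remains a valid approximation while the nonzero groups have size $o(\sqrt n)$.
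2. Suppose the added covariates in the nonzero groups are independent noise. At size of order $\sqrt n$ a different limit appears, provided a scalar function has a unique minimizer. This is the main result.
3. In the same design, with time-independent covariates and a size between $\sqrt n$ and $n$ in order, no tuning parameter gives both correct group selection and root-$n$ consistency. We find the best rate exactly when the correct groups are supplied.

Two ingredients of the new limit have precedents. Portnoy (1988) showed that dimension $\sqrt n$ is critical for unpenalized likelihood in exponential families. Coolen et al. (2017) and Ye, Zhang, and Zhou (2022) studied the inflation of Cox estimates when the dimension is proportional to $n$. Separately, Bayati and Montanari (2012) described the lasso by soft thresholding at a self-consistent level. Here the self-consistency has a different source, the concavity of the group penalty.

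Section 2 states the conditions and the results, and Section 3 discusses their limitations. All proofs are in the Appendix.

## 2. Group Bridge Estimation with Large Groups

### 2.1. The model and the estimator

We observe $n$ independent and identically distributed subjects on $[0,\tau]$. Subject $i$ has follow-up time $T_i$, failure indicator $\delta_i$, and an adapted $d_n$-dimensional covariate process $Z_i(t)$ that is left continuous with right limits. Put
$$N_i(t)=1\{T_i\le t,\delta_i=1\},\qquad Y_i(t)=1\{T_i\ge t\},$$
$$r_i(t)=Y_i(t)e^{\beta_0'Z_i(t)},\qquad \Lambda_i(t)=\int_0^t r_i(u)h_0(u)\,du .$$
Under the Cox model with baseline hazard $h_0$ and independent censoring, $M_i=N_i-\Lambda_i$ is a martingale. Integrals over time are over $[0,\tau]$ unless shown otherwise. The information matrix is
$$\mathcal I=E\int\{Z_1(t)-e(t)\}^{\otimes2}d\Lambda_1(t),\qquad e(t)=\frac{E\{r_1(t)Z_1(t)\}}{E\,r_1(t)} .$$

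Let $A_1,\dots,A_J$ be groups of indices, possibly overlapping, with weights $c_j\ge1$. Fix $\gamma\in(0,1)$. The group bridge estimator $\widehat\beta$ is any global minimizer of
$$G_n(\beta)=l_n(\beta)+\lambda_n\sum_{j=1}^Jc_j\|\beta_{A_j}\|_1^\gamma,$$
where
$$l_n(\beta)=-\sum_{i=1}^n\int\Big[\beta'Z_i(t)-\log\sum_{l=1}^nY_l(t)e^{\beta'Z_l(t)}\Big]dN_i(t).$$

Number the groups so that $b_j=\|\beta_{0A_j}\|_1$ is positive exactly for $j\le J_1$. Let $B_2=\bigcup_{j>J_1}A_j$, $B_1=B_2^c$ and $s=|B_1|$. Write $\mathcal I_{11}$ and $\mathcal I_{1k}$ for the blocks of $\mathcal I$ indexed by $B_1\times B_1$ and $B_1\times\{k\}$. An unmarked norm is Euclidean for vectors and spectral for matrices.

Put $\chi_k(a)=a\,\mathrm{sgn}(\beta_{0k})$ if $\beta_{0k}\ne0$, and $\chi_k(a)=|a|$ otherwise. For fixed $B_1$ and $\lambda_n/\sqrt n\to\lambda_0$, the limit in Huang et al. (2014) is the minimizer of
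$$V_1(a)=a'W+\frac12a'\mathcal I_{11}a+\sum_{j\le J_1}w_j^0\sum_{k\in A_j\cap B_1}\chi_k(a_k),\qquad w_j^0=\gamma\lambda_0c_jb_j^{\gamma-1},\tag{2.1}$$
where $W\sim N(0,\mathcal I_{11})$.

### 2.2. Asymptotic properties

We use the following conditions, in which $L$ and $K$ are constants.

(C1) $\int h_0(t)dt\le L$, $\Pr\{Y_1(\tau)=1\}\ge1/L$, and $|Z_{1k}(t)|\le L$ for all $k$ and $t$.

(C2) A fixed finite set $S\subseteq B_1$ contains the support of $\beta_0$. The vector $\beta_{0S}$, the function $h_0$, the law of $(T_1,\delta_1,Z_{1S})$, the number $J_1\ge1$, and the pairs $(c_j,A_j\cap S)$ for $j\le J_1$ do not depend on $n$. The $S\times S$ block $\mathcal I_S$ of $\mathcal I$ is positive definite.

(C3) For all $v$ and $t$, $v'\mathcal Iv\ge\|v\|^2/L$ and $E\{v'Z_1(t)\}^4\le L\|v\|^4$. For all $k\in B_2$, $\|\mathcal I_{11}^{-1}\mathcal I_{1k}\|_1\le L$.

(C4) $s\le L\sqrt n$, $\log d_n\le L\sqrt n$, $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$, and $\lambda_n/n^{\gamma/2}\to\infty$.

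(C5) For all large $n$ and all $j>J_1$,
$$\lambda_nc_j\ge Kn^{\gamma/2}\Big[\{|A_j|(|A_j|+s)\}^{(1-\gamma)/2}+(\log J)^{1-\gamma/2}\Big].$$

(C6) The sets $E_j=(A_j\cap B_1)\setminus S$, $j\le J_1$, are disjoint and cover $B_1\setminus S$. The covariates indexed by $B_1\setminus S$ are constant in time and have mean zero and variance one. They are independent of one another and of $(T_1,\delta_1,Z_{1S})$.

Conditions (C1) and (C3) are explicit design assumptions that replace the high-level conditions of Huang et al. (2014), who do not assume bounded covariates. The last bound in (C3) allows any constant, unlike an irrepresentable condition, and it is automatic for fixed $B_1$. Their assumptions on the dimension and the penalty imply (C4) and (C5). Their setting has $S=B_1$, in which case (C6) is vacuous.

For equal weights, (C5) holds for every $\lambda_0>0$ if the zero groups have size $o(\sqrt n)$ uniformly and $\log J=o(n^{(1-\gamma)/(2-\gamma)})$. With $O$ in place of $o$, it holds for all sufficiently large $\lambda_0$.

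**Theorem 1.** *There is a constant $K$, depending only on $\gamma$, $L$ and the fixed quantities in* (C2), *such that the following hold under* (C1)–(C5).

(i) *With probability tending to one, $G_n$ has a global minimizer, and every global minimizer satisfies $\widehat\beta_{B_2}=0$ and $\widehat\beta_{A_j}\neq0$ for $j\le J_1$.*

(ii) *Suppose also that $s=o(\sqrt n)$. Then, with probability tending to one, $\sqrt n(\widehat\beta_{B_1}-\beta_{0B_1})$ minimizes* (2.1) *with $W$ replaced by $n^{-1/2}\nabla_{B_1}l_n(\beta_0)+\Delta_n$, where $\|\Delta_n\|_\infty\to_p0$.*

Theorem 1 does not use (C6). To describe larger groups under (C6), let $m_j=|E_j|$ and $m=\sum_jm_j$. Let $z$ be standard normal, and define
$$\sigma^2=\Pr(\delta_1=1),\qquad q=E\int\{Z_{1S}(t)-e_S(t)\}\Lambda_1(t)\,d\Lambda_1(t),$$
$$\psi(w)=\tfrac12E(|z|-w/\sigma)_+^2,\qquad \pi(w)=\Pr(\sigma|z|>w).$$
When $m_j/\sqrt n\to\kappa_j$, put
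$$f_j(w)=b_jw+(1-\gamma)(\lambda_0c_j)^{1/(1-\gamma)}\Big(\frac\gamma w\Big)^{\gamma/(1-\gamma)}-\kappa_j\psi(w),\qquad w>0.$$

**Theorem 2.** *Suppose* (C1)–(C6) *hold with the constant $K$ of Theorem 1, and $m_j/\sqrt n\to\kappa_j\in[0,\infty)$ for $j\le J_1$. If $\lambda_0>0$, assume that each $f_j$ has a unique minimizer $w_j$. If $\lambda_0=0$, put $w_j=0$.*

(i) *We have $\sqrt n(\widehat\beta_S-\beta_{0S})\to_d\operatorname{argmin}V$, where*
$$V(a)=a'(W-\mu)+\frac12a'\mathcal I_Sa+\sum_{j\le J_1}w_j\sum_{k\in A_j\cap S}\chi_k(a_k),$$
$$W\sim N(0,\mathcal I_S),\qquad \mu=\frac q{\sigma^2}\sum_{j\le J_1}\kappa_j\pi(w_j).$$

(ii) *If $\kappa_j>0$, the empirical distribution of $\{\sqrt n\,\widehat\beta_k:k\in E_j\}$ converges weakly, in probability, to the law of $\sigma^{-2}\mathrm{sgn}(z)(\sigma|z|-w_j)_+$.*

If every $\kappa_j$ is zero, then $w_j=w_j^0$ and $\mu=0$, which recovers (2.1). Otherwise two things change.

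First, for $\lambda_0>0$ the equation $f_j'(w_j)=0$ reads
$$w_j=\gamma\lambda_0c_j\Big\{b_j+\frac{\kappa_j}\sigma E(|z|-w_j/\sigma)_+\Big\}^{\gamma-1}.$$
The fitted noise adds to the $L_1$ norm of its group and so weakens the penalty on the whole group. In particular, $w_j<w_j^0$ when $\kappa_j>0$.

Second, the drift $\mu$ appears. For time-independent covariates,
$$\beta_{0S}'q=\int\Big(\int_0^th_0\Big)E\big[r_1(t)\,\beta_0'\{Z_1-e(t)\}\,e^{\beta_0'Z_1}\big]h_0(t)\,dt>0.\tag{2.2}$$
Indeed, the expectation is a weighted covariance of $\beta_0'Z_1$ with its exponential. It is therefore at least a constant times the weighted variance of $\beta_0'Z_1$, and $\beta_{0S}'\mathcal I_S\beta_{0S}>0$.

The next result shows that the group size in Theorem 2 cannot be increased in order. Let $\widetilde\beta(\lambda)$ be any global minimizer of $G_n$, at penalty level $\lambda$, subject to $\beta_{B_2}=0$.

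**Theorem 3.** *Suppose* (C1), (C2) *and* (C6) *hold, $q\ne0$, $m/\sqrt n\to\infty$ and $m/n\to0$. Let $\alpha_n=n^{-1/2}(m/\sqrt n)^{1-\gamma}$.*

(i) *There is $c>0$ such that, with probability tending to one, $\|\widetilde\beta_S(\lambda)-\beta_{0S}\|\ge c\alpha_n$ for all $\lambda>0$ simultaneously.*

(ii) *For every sufficiently large constant $\ell$, the choice $\lambda=\ell n^{\gamma/2}m^{1-\gamma}$ gives $\|\widetilde\beta_S(\lambda)-\beta_{0S}\|=O_p(\alpha_n)$.*

By (2.2), $q\ne0$ whenever the covariates are time independent. If $\widehat\beta_{B_2}=0$, then $\widehat\beta$ is one of the restricted minimizers. Hence, under the conditions of Theorem 3, no tuning rule gives both group selection consistency and root-$n$ consistency. This includes rules that depend on the data.

### 2.3. Dependence on the tuning parameter

The uniqueness assumption in Theorem 2 is mild, but it can fail. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and put
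$$\rho_\gamma=2\max_{v\ge0}\{(2-\gamma)v\bar\Phi(v)-\phi(v)\}.$$
This is positive because $v\bar\Phi(v)/\phi(v)\to1$. For example, $\rho_{1/2}\approx0.042$.

**Proposition 1.** *The minimizer of $f_j$ is unique for all but countably many $\lambda_0>0$, and it is nondecreasing in $\lambda_0$. If $\kappa_j\rho_\gamma\le\sigma b_j$, it is unique for every $\lambda_0>0$ and is continuous in $\lambda_0$. If $\kappa_j\rho_\gamma>\sigma b_j$, it has a jump.*

Thus, when a group is large relative to its signal, the limiting amount of shrinkage is a discontinuous function of the penalty level. In (2.1) it is linear in the penalty level.

## 3. Concluding Remarks

For the design in (C6) with $q\neq0$ and $m=o(n)$, there are three regimes. The known limit holds for $m\ll\sqrt n$, the limit of Theorem 2 holds for $m\asymp\sqrt n$, and the rate deteriorates to $\alpha_n$ for $m\gg\sqrt n$.

Theorems 2 and 3 need the added covariates in the nonzero groups to be independent noise. The covariates in $S$ and in the zero groups may be correlated and time dependent. We have not found the limit for correlated noise, nor at the exceptional penalty levels of Proposition 1. All results concern global minimizers, and a local minimizer returned by a descent algorithm may behave differently.

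## Appendix: Proofs

The letters $C$ and $c$ denote positive constants that depend only on $\gamma$, $L$ and the fixed quantities in (C2). They do not depend on $K$ or $\lambda_0$. We write w.h.p. for "with probability tending to one", and take $n$ large. Let $\bar N=\sum_iN_i$ and $\bar M=\sum_iM_i$. The event $\mathcal E=\{\sum_iY_i(\tau)\ge n/(2L)\}$ holds w.h.p.

Put $R(h)=l_n(\beta_0+h)-l_n(\beta_0)$, $H(h)=\nabla^2R(h)$ and $H=H(0)$. Let $p_i^h(t)$ be the probabilities proportional to $r_i(t)e^{h'Z_i(t)}$. The second and third derivatives of $R$ are $d\bar N$-integrals of central moments of the covariates under $p^h$. Since $|\log(p^h_i/p^0_i)|\le2L\|h\|_1$, comparison of variances and the Cauchy–Schwarz inequality give
$$\begin{gathered}e^{-C\|h\|_1}H\preceq H(h)\preceq e^{C\|h\|_1}H,\\ |u'\{H(h)-H\}v|\le Ce^{C\|h\|_1}\|v\|_1(u'Hu\cdot h'Hh)^{1/2}.\end{gathered}\tag{A.1}$$
The first comparison is also used by Huang et al. (2013).

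### A.1. Group selection

The first lemma adapts the randomized discretization of Barron et al. (2008) and Chatterjee and Barron (2014). It plays the role of the null consistency condition of Zhang and Zhang (2012).

**Lemma 1.** *Let the sets $U_j$ partition the coordinates, and let $\nu_j\ge1$. Let $F$ be a random $C^2$ function with $F(0)=0$, such that $Ee^{F(x)}\le1$ and $\partial^2F/\partial x_k^2\ge-1$ for all $x$ and $k$. Outside an event of probability at most $\exp(2\sum_je^{-\nu_j})-1$,*
$$F(x)\le C\sum_j\big(|U_j|^{1-\gamma}+\nu_j^{1-\gamma/2}\big)\|x_{U_j}\|_1^\gamma\quad\text{for all }x.$$

**Proof.** For any $a>0$, the number of $y\in\mathbb Z^p$ with $\|y\|_1\le k$ is at most $e^{ak}\coth^p(a/2)$. Also $\log\coth(a/2)\le Ca^{-\gamma/(1-\gamma)}$. Taking $a=(p/k)^{1-\gamma}$ bounds the number by $\exp(Cp^{1-\gamma}k^\gamma)$.

On $\mathbb Z^{U_j}$, define $\ell_j(0)=0$ and $\ell_j(y)=\nu_j+C_0|U_j|^{1-\gamma}\|y\|_1^\gamma$ for $y\ne0$. For $C_0$ large, $\sum_{y\ne0}e^{-\ell_j(y)}\le e^{-\nu_j}$. Consider all points with blocks $a_jy_j$, where $a_j\in\{1,\sqrt{\nu_j}\}$ and $y_j\in\mathbb Z^{U_j}$. By Markov's inequality, $F\le\sum_j\ell_j(y_j)$ at all these points, except with probability at most $\prod_j(1+2e^{-\nu_j})-1$.

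Given $x$, put $\rho_j=\|x_{U_j}\|_1$. Take $a_j=1$ if $\rho_j\ge\sqrt{\nu_j}$, and $a_j=\sqrt{\nu_j}$ otherwise. Round the coordinates in $U_j$ independently and without bias to adjacent multiples of $a_j$. Call the result $\tilde x$, with blocks $a_jy_j$, and let $\tilde E$ denote expectation over the rounding. Since $F+\|\cdot\|^2/2$ is convex in each coordinate,
$$F(x)\le\sum_j\tilde E\ell_j(y_j)+\tfrac12\tilde E\|\tilde x-x\|^2.$$
We have $\tilde E\|y_j\|_1=\rho_j/a_j$, so $\tilde E\|y_j\|_1^\gamma\le\rho_j^\gamma$.

If $\rho_j\ge\sqrt{\nu_j}$, then $\nu_j\le\nu_j^{1-\gamma/2}\rho_j^\gamma$, and the total variance of block $j$ is at most $\min(\rho_j,|U_j|)\le|U_j|^{1-\gamma}\rho_j^\gamma$. Otherwise, both $\nu_j\tilde E1\{y_j\ne0\}$ and that variance are at most $\sqrt{\nu_j}\rho_j\le\nu_j^{1-\gamma/2}\rho_j^\gamma$. Summing over $j$ proves the lemma. ∎

In the rest of this subsection, (C1)–(C5) are in force. Define
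$$\omega_n=\min\Big\{\log n,\frac{\lambda_n}{Kn^{\gamma/2}}\Big\},\qquad D=s+\omega_n,$$
so that $\omega_n\to\infty$ and $D\le C\sqrt n$. Define also
$$P(h)=\lambda_n\sum_{j>J_1}c_j\|h_{A_j}\|_1^\gamma,\qquad \Pi(h)=D^{1-\gamma/2}(\sqrt n\|h\|)^\gamma+P(h)/K,$$
and $\mathcal H(h)=R(h)-2R(h/2)$, which is nonnegative by convexity.

For $k\in B_2$, let $v_k$ have $B_1$-block $-\mathcal I_{11}^{-1}\mathcal I_{1k}$, $k$th entry one, and all other entries zero. These are the usual decorrelating directions; see Fang, Ning, and Liu (2017).

**Lemma 2.** *There is a constant $\varepsilon_0>0$ such that, w.h.p., the following hold for all $h$.*

(a) $R(h)\ge\mathcal H(h)-C\Pi(h)$.

(b) $\mathcal H(h)\ge cn\|h\|^2-C\Pi(h)$ *if* $\|h\|\le\varepsilon_0$.

(c) $R(\sum_{k\in B_2}h_kv_k)\ge-CP(h)/K$.

**Proof.** Assign each index of $B_2$ to one zero group containing it, and give the resulting blocks $\nu_j=\log J+\omega_n$. Add the block $B_1$ with $\nu=D^{(1-\gamma)/(1-\gamma/2)}$. Suppose $F(0)=0$, $Ee^{F(h)}\le1$ and $\partial_k^2F\ge-Cn$. After rescaling, Lemma 1, (C5) and $\|h_{B_1}\|_1\le\sqrt D\|h\|$ show that $F\le C\Pi$ w.h.p.

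Because $\sum_i(p_i^h/p_i^0-1)r_i=0$, the variable $e^{-R(h)}$ is the terminal value of the stochastic exponential of $\sum_i\int(p_i^h/p_i^0-1)dM_i$. Hence $Ee^{-R(h)}\le1$. Also $\partial_k^2R\le L^2n$. Taking $F=-R$ at the point $h/2$ gives (a). The same argument with only the blocks of $B_2$ gives (c), since $\|v_k\|_1\le L+1$.

For (b), put $f_i=h'Z_i(t)$ and $a=\log\sum_ip_i^0e^{f_i}$. Then
$$\begin{aligned}\mathcal H(h)&=-2\int\log\sum_i(p_i^0p_i^h)^{1/2}d\bar N\ \ge\int\sum_ip_i^0\{e^{(f_i-a)/2}-1\}^2d\bar N\\&\ge c\int\sum_ip_i^0\min\{(f_i-a)^2,1\}d\bar N\ \ge c\int\sum_{i,l}p_i^0p_l^0\{1-\cos(f_i-f_l)\}d\bar N.\end{aligned}$$
As $p_i^0\ge cY_i/n$, it follows that $\mathcal H\ge cQ$, where $Q(h)$ is $\lfloor n/3\rfloor$ times the U-statistic with kernel
$$\delta_1Y_2(T_1)Y_3(T_1)\big[1-\cos h'\{Z_2(T_1)-Z_3(T_1)\}\big]\in[0,2].$$

Write this U-statistic as an average of means of $\lfloor n/3\rfloor$ independent terms, as in Hoeffding (1963). Jensen's inequality and $e^{-y}\le1-0.4y$ on $[0,2]$ give $Ee^{0.4EQ-Q}\le1$. The second derivatives of $Q$ are bounded by $Cn$. Thus $Q\ge0.4EQ-C\Pi$ w.h.p.

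Finally, $1-\cos y\ge y^2/2-y^4/24$, together with (C1) and (C3), gives $EQ(h)\ge n(c\,h'\mathcal Ih-C\|h\|^4)$. This proves (b). ∎

**Lemma 3.** *Fix $C_1$, and let $\mathcal V$ be a nonrandom finite set of vectors with $\|v\|_1\le L+1$. W.h.p.,*
$$|u'(H-n\mathcal I)v|\le C(D+\log|\mathcal V|)$$
*for all $v\in\mathcal V$ and all $u$ supported on $B_1$ with $n\|u\|^2\le C_1D$. Here $C$ may depend on $C_1$.*

**Proof.** Fix such $u$ and $v$. Then $\|u\|_1\le C$ and $nu'\mathcal Iu\le CD$. The processes $f_i=u'(Z_i-e)$ and $g_i=v'(Z_i-e)$ are bounded. With bars over $f$ and $g$ denoting $p^0$-averages,
$$u'(H-n\mathcal I)v=\int(\overline{fg}-\bar f\bar g)d\bar M+\sum_i\Big(\int f_ig_i\,d\Lambda_i-u'\mathcal Iv\Big)-\sum_i\int\bar f\bar g\,d\Lambda_i .$$
Let $A=\sum_i\int f_i^2d\Lambda_i$ and $y\ge D$. Each bound below fails with probability at most $2e^{-y}$.

Bernstein's inequality bounds $A$ and the absolute value of the middle term by $Cy$.

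The first term is a martingale with bounded jumps and predictable variation at most $CA$. Its exponential supermartingales bound its absolute value by $CA+y$.

On $\mathcal E$, the last term is at most $A/2+Cn^{-1}\int(\sum_ir_ig_i)^2h_0\,dt$ in absolute value. For each $t$ the variables $r_ig_i$ are independent, bounded and centered, so $E\exp\{c(\sum_ir_ig_i)^2/n\}\le2$. Jensen's inequality in $t$ and Markov's inequality then bound this term by $A/2+Cy$.

Apply these bounds with $y=2D+\log|\mathcal V|$ to all $v\in\mathcal V$ and all $u$ in a $1/2$-net of the ball. The net can be chosen with at most $5^s$ points, and $5^se^{-2D}\to0$. Linearity in $u$ completes the proof. ∎

**Proof of Theorem 1.** (i) Let $h$ satisfy $G_n(\beta_0+h)\le G_n(\beta_0)$. Since $\|(\beta_0+h)_{A_j}\|_1\ge b_j-\|h_S\|_1$,
$$R(h)+P(h)\le C\lambda_n\min(\|h\|,1).$$
For $K$ large, Lemma 2(a) then gives
$$\mathcal H(h)+P(h)/2\le CD^{1-\gamma/2}(\sqrt n\|h\|)^\gamma+C\lambda_n\min(\|h\|,1).\tag{A.2}$$
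In particular, $R(h)$ and $\Pi(h)$ are at most $o(n)\|h\|^\gamma$.

Suppose $\|h\|>\varepsilon_0$, and put $h^*=\varepsilon_0h/\|h\|$. Convexity of $R$ and homogeneity of $\Pi$ give $R(h^*)\le o(n)$ and $\Pi(h^*)=o(n)$. This contradicts Lemma 2(a) and (b). Hence $\|h\|\le\varepsilon_0$, and a global minimizer exists.

Combining (A.2) with Lemma 2(b) and $\lambda_n^2/n\le D$, we obtain
$$n\|h\|^2+\mathcal H(h)+P(h)\le CD.\tag{A.3}$$
So $\|(\beta_0+h)_{A_j}\|_1\ge b_j/2$ for $j\le J_1$.

For $j>J_1$ we have $\|h_{A_j}\|_1^2\le C|A_j|D/n$ and $|A_j|D\le|A_j|(|A_j|+s)+\omega_n^2$. By (C5), therefore, $\|h_{A_j}\|_1^{1-\gamma}\le C\lambda_nc_j/(K\sqrt n)$. Multiplying by $\|h_{A_j}\|_1^\gamma$ and summing gives
$$\sqrt n\|h_{B_2}\|_1\le CP(h)/K.\tag{A.4}$$
By (A.3), $\|h_{B_2}\|_1\le C/K$. Since $\lambda_n\|h_{B_2}\|_1^\gamma\le P(h)$, we also have
$$\lambda_n\|h_{B_2}\|_1\le CP(h)/K^{1-\gamma}.\tag{A.5}$$
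Moreover $\|h\|_1\le C$, so (A.1) and (A.3) give $h'Hh\le C\mathcal H(h)\le CD$.

Write $h=u+v$ with $v=\sum_{k\in B_2}h_kv_k$. Then $u$ is supported on $B_1$, $u'\mathcal Iv_k=0$ for all $k\in B_2$, and $\|v\|_1\le C\|h_{B_2}\|_1$. Orthogonality gives $u'\mathcal Iu\le h'\mathcal Ih$, so $n\|u\|^2\le CD$.

Lemma 3, applied to the coordinate vectors of $B_1$, gives $u'Hu\le nu'\mathcal Iu+CD\|u\|_1\le CD$. Hence $v'Hv\le CD$ as well. Applied to $\{v_k\}$, it gives $|u'Hv|\le C\sqrt n\|h_{B_2}\|_1$. By (A.1),
$$|R(h)-R(u)-R(v)|=\Big|\int_0^1\!\!\int_0^1u'H(xu+yv)v\,dx\,dy\Big|\le C\sqrt n\|h_{B_2}\|_1.$$

By concavity, passing from $\beta_0+h$ to $\beta_0+u$ raises the penalty of the first $J_1$ groups by at most $C\lambda_n\|v\|_1$. With Lemma 2(c), (A.4) and (A.5), we conclude that
$$G_n(\beta_0+h)-G_n(\beta_0+u)\ge(1-CK^{-1}-CK^{\gamma-1})P(h).$$
For $K$ large, a global minimizer must have $P(h)=0$, that is, $h_{B_2}=0$.

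(ii) Now $D=o(\sqrt n)$, and $h=\widehat\beta-\beta_0$ is supported on $B_1$. Lemma 3 and (A.1) give
$$\|\nabla_{B_1}l_n(\widehat\beta)-\nabla_{B_1}l_n(\beta_0)-n\mathcal I_{11}h_{B_1}\|_\infty\le CD=o(\sqrt n).$$
Also $\|h\|_1\le CD/\sqrt n\to0$. So the nonzero coefficients are estimated with the correct signs, and $\gamma n^{-1/2}\lambda_nc_j\|\widehat\beta_{A_j}\|_1^{\gamma-1}\to w_j^0$.

Divide the Karush–Kuhn–Tucker (KKT) conditions for $G_n$ on $B_1$ by $\sqrt n$, and collect these errors in $\Delta_n$. The result is the KKT system of the strictly convex function in the statement. ∎

### A.2. Eliminating the noise coefficients

Assume (C1), (C2), (C6) and $m=o(n)$, and set $\beta_{B_2}=0$. Write $\theta=\beta_S$, $\theta_0=\beta_{0S}$ and $x=\sqrt n\,\beta_{B_1\setminus S}$. Let $X_i$ be the vector of noise covariates of subject $i$. Put
$$\bar m=m+\sqrt n,\qquad\varepsilon_n=(\bar m/n)^{1/4},\qquad\Theta=\{\theta:\|\theta-\theta_0\|\le1\}.$$

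Let $\mathcal D$ denote the data $(T_i,\delta_i,Z_{iS})_{i\le n}$. Let $l(\theta)$ and $p_i(\theta,t)$ be the negative log partial likelihood and the risk-set probabilities based on $\mathcal D$ alone. On $\mathcal E$ we have $p_i\le C/n$ throughout $\Theta$. Each $\theta$-derivative of $p_i$ is bounded by a constant times $p_i$. Define
$$\widehat M_i(\theta)=\delta_i-\int p_i(\theta,t)d\bar N(t),\qquad g(\theta)=n^{-1/2}\sum_iX_i\widehat M_i(\theta).$$

With $\zeta_i=n^{-1/2}X_i'x$ and $\eta(y)=e^y-1-y$, we have the exact decomposition
$$l_n=l(\theta)-g(\theta)'x+\mathcal B(\theta,x),\qquad \mathcal B(\theta,x)=\int\min_a\sum_ip_i(\theta,t)\,\eta(\zeta_i-a)\,d\bar N(t).\tag{A.6}$$
This holds because the minimum equals $\log\sum_ip_ie^{\zeta_i}-\sum_ip_i\zeta_i$.

Write $g_k=g_k(\theta_0)$ and $g_k^*=\sup_{\theta\in\Theta}\{|g_k(\theta)|+\|\nabla g_k(\theta)\|+\|\nabla^2g_k(\theta)\|\}$. For $w\in[0,\infty]^{J_1}$, define $x(w)$ by
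$$x_k(w)=\sigma^{-2}\mathrm{sgn}(g_k)(|g_k|-w_j)_+,\qquad k\in E_j.$$

**Lemma 4.**

(a) *For each fixed $\nu\ge2$, w.h.p. $\sum_k(g_k^*)^\nu\le C_\nu\bar m$.*

(b) *Uniformly in $w$,*
$$\frac{\sigma^2}2\|x(w)\|^2=\sum_jm_j\psi(w_j)+o_p(\bar m),\qquad \sum_kx_k(w)\nabla g_k(\theta_0)=\frac q{\sigma^2}\sum_jm_j\pi(w_j)+o_p(\bar m).$$

(c) *For each fixed $C_2$, $\mathcal B(\theta,x)\ge\{\sigma^2/2-o_p(1)\}\|x\|^2$, uniformly over $\theta\in\Theta$ and $\|x\|^2\le C_2\bar m$.*

(d) *For each fixed $w$, $\sup_\Theta\mathcal B(\theta,x(w))\le\sigma^2\|x(w)\|^2/2+o_p(\bar m)$.*

**Proof.** (a) Condition on $\mathcal D$, within $\mathcal E$. Every derivative of $g_k$ at a given $\theta$ has the form $n^{-1/2}\sum_ia_iX_{ik}$ with bounded $a_i$, so it has bounded moments of every order. Sobolev's inequality bounds $g_k^*$ by a constant times the sum of the $L_2(\Theta)$ norms of the derivatives of order at most $|S|+2$. Thus the $g_k^*$ are independent with bounded moments, and Chebyshev's inequality applies.

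(b) Let $\bar Z_S$ be the $p(\theta_0,t)$-average of the $Z_{iS}$. At $\theta_0$,
$$\widehat M_i=M_i(\tau)-\int p_i\,d\bar M,\qquad \nabla\widehat M_i=-\int(Z_{iS}-\bar Z_S)d\Lambda_i-\int p_i(Z_{iS}-\bar Z_S)d\bar M.$$
The two martingale integrals have second moments $O(1/n)$. Also $E\int\|\bar Z_S-e_S\|^2h_0\,dt\to0$ by bounded convergence. Hence the conditional covariance matrix of $(g_k,\nabla g_k(\theta_0))$ converges in probability to the second moment matrix of $(M_1(\tau),-\int(Z_{1S}-e_S)d\Lambda_1)$.

Here $EM_1(\tau)^2=\sigma^2$. The off-diagonal block is
$$-E\int M_1(t-)(Z_{1S}-e_S)d\Lambda_1=q,$$
because the integrand $(Z_{1S}-e_S)r_1$ is predictable and $M_1(t-)=-\Lambda_1(t)$ when $Y_1(t)=1$.

Given $\mathcal D$, the pairs $(g_k,\nabla g_k(\theta_0))$ are independent over $k$. They satisfy Lyapunov's central limit theorem uniformly in $k$, with convergence of moments. For the limiting normal pair $(G,\dot G)$, Stein's identity gives
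$$E\{\mathrm{sgn}(G)(|G|-w_j)_+\dot G\}=q\,\pi(w_j).$$
Chebyshev's inequality now proves both claims for fixed $w$. Uniformity follows from (a), since $x_k(w)$ is Lipschitz in $w_j$ and vanishes for $w_j\ge g_k^*$.

(c) The vectors $X_i$ are isotropic and sub-Gaussian. Take nonrandom weights $0\le a_i\le C/n$ and $m\le y\le n$. Bernstein's inequality on a $1/4$-net of the sphere (see Vershynin (2018), Section 4.6) gives
$$\Big\|\sum_ia_i(X_iX_i'-\mathrm{Id})\Big\|+\Big\|\sum_ia_iX_i\Big\|\le C\sqrt{y/n}\tag{A.7}$$
with probability at least $1-4e^{-y}$.

Equal weights show that w.h.p. $\|\zeta\|^2\le2\|x\|^2$ for all $x$. For $\|x\|^2\le C_2\bar m$, the set $\{i:|\zeta_i|>\varepsilon_n\}$ therefore has at most $k_n=2C_2\sqrt{\bar mn}=o(n)$ elements.

Conditionally on $\mathcal D$, apply (A.7) to $a_i=p_i(\theta,t)1\{i\notin O\}$. Here $t$ ranges over the failure times, $\theta$ over a $1/n$-net of $\Theta$, and $O$ over all sets of size at most $k_n$. There are $e^{o(n)}$ choices, and moving to a net point changes $p_i$ by a factor $1+O(1/n)$. So, uniformly in $t$, $\theta$ and $O$,
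$$\sum_{i\notin O}p_i=1-o(1),\qquad\Big\|\sum_{i\notin O}p_iX_i\Big\|=o_p(1),\qquad\Big\|\sum_{i\notin O}p_iX_iX_i'-\mathrm{Id}\Big\|=o_p(1).\tag{A.8}$$

In (A.6), drop the nonnegative terms with $|\zeta_i|>\varepsilon_n$. The minimizing $a$ for the remaining sum lies in $[-\varepsilon_n,\varepsilon_n]$, and there $\eta(\zeta_i-a)\ge e^{-2\varepsilon_n}(\zeta_i-a)^2/2$. By (A.8), the minimum is at least $\{1-o_p(1)\}\|x\|^2/(2n)$. Since $\bar N(\tau)/n\to_p\sigma^2$, (c) follows.

(d) Take $a=0$ in (A.6), and use $\eta(y)\le y^2/2+|y|^3e^{|y|}$. The quadratic part is handled by (A.8) with $O$ empty. It remains to show that $\sum_i|\zeta_i|^3e^{|\zeta_i|}=o_p(\bar m)$ for $\zeta_i=n^{-1/2}\sum_kX_{ik}x_k(w)$.

Given $\mathcal D$, the variables $X_{ik}x_k(w)$ are independent over $k$ and uniformly sub-Gaussian. Their means are $O(n^{-1/2})$, because setting $X_{ik}=0$ changes $x_k(w)$ by at most $Cn^{-1/2}$. So $\zeta_i$ has sub-Gaussian norm at most $C\sqrt{m/n}$. The conditional mean of the sum is then at most $Cn(m/n)^{3/2}=o(\bar m)$. ∎

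Now define
$$\Psi(\theta,w,x)=-g(\theta)'x+\mathcal B(\theta,x)+\sum_jw_j\|x_{E_j}\|_1.$$

**Lemma 5.** *The following hold uniformly over $\|\theta-\theta_0\|\le\varepsilon_n$, $w\in[0,\infty)^{J_1}$ and minimizers $\hat x$ of $\Psi(\theta,w,\cdot)$. W.h.p. minimizers exist and satisfy $\|\hat x\|^2\le C\bar m$. Moreover $\|\hat x-x(w)\|^2=o_p(\bar m)$, and*
$$\Psi(\theta,w,\hat x)=-\sum_jm_j\psi(w_j)+o_p(\bar m),\tag{A.9}$$
$$\nabla_\theta\Psi(\theta,w,\hat x)=-\frac q{\sigma^2}\sum_jm_j\pi(w_j)+o_p(\bar m).\tag{A.10}$$

**Proof.** The function $\Psi$ is convex in $x$ and vanishes at $x=0$. By Lemma 4(a) and (c), it is positive on the sphere $\|x\|^2=C_2\bar m$ for $C_2$ large. This proves the first claim. Lemma 4(a) also gives $\|g(\theta)-g(\theta_0)\|^2=o_p(\bar m)$.

Let $\Psi_0(x)=-g(\theta_0)'x+\sigma^2\|x\|^2/2+\sum_jw_j\|x_{E_j}\|_1$. Its minimizer is $x(w)$, and
$$\Psi_0(x)\ge-\tfrac12\sigma^2\|x(w)\|^2+\tfrac12\sigma^2\|x-x(w)\|^2.$$

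Lemma 4(d) holds simultaneously on finite product grids in $[0,\infty]^{J_1}$ that include $\infty$ and become dense slowly enough. Round $w$ up to a grid point $w^+$, and use $x(w^+)$ as a trial point. By Lemma 4(b) and the continuity of $\psi$ on $[0,\infty]$,
$$\Psi(\theta,w,\hat x)\le-\tfrac12\sigma^2\|x(w^+)\|^2+o_p(\bar m)=-\tfrac12\sigma^2\|x(w)\|^2+o_p(\bar m).$$
The last two displays yield
$$\tfrac12\sigma^2\|\hat x-x(w)\|^2+\big\{\mathcal B(\theta,\hat x)-\tfrac12\sigma^2\|\hat x\|^2\big\}\le o_p(\bar m).$$
By Lemma 4(c), the term in braces is at least $-o_p(\bar m)$. So both terms are $o_p(\bar m)$, and (A.9) follows.

Using Lemma 4(c) again, we obtain $\mathcal B(\theta^*,\hat x)\ge\mathcal B(\theta,\hat x)-o_p(\bar m)$ uniformly over $\theta^*\in\Theta$. For an upper bound, freeze the minimizing $a$ in (A.6) at its value for $\theta$. This gives a smooth majorant of $\mathcal B(\cdot,\hat x)$ that touches it at $\theta$. The first two derivatives of the majorant are bounded on $\Theta$ by $C\mathcal B(\theta,\hat x)$. Therefore
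$$\|\nabla_\theta\mathcal B(\theta,\hat x)\|\le C\mathcal B(\theta,\hat x),\tag{A.11}$$
and
$$-o_p(\bar m)\le(\theta^*-\theta)'\nabla_\theta\mathcal B(\theta,\hat x)+C\bar m\|\theta^*-\theta\|^2.$$
Take $\theta^*-\theta$ of arbitrarily small fixed length, directed against the gradient. It follows that $\nabla_\theta\mathcal B(\theta,\hat x)=o_p(\bar m)$.

Finally, Lemma 4(a) and the Cauchy–Schwarz inequality give
$$\sum_k\hat x_k\nabla g_k(\theta)=\sum_kx_k(w)\nabla g_k(\theta_0)+o_p(\bar m).$$
Lemma 4(b) now gives (A.10). ∎

### A.3. The limit distribution and the optimal rate

For the fixed model on $S$, Andersen and Gill (1982) show that $W_n=n^{-1/2}\nabla l(\theta_0)\to_dN(0,\mathcal I_S)$ and $n^{-1}\nabla^2l(\theta_0)\to_p\mathcal I_S$. With (A.1), this gives, uniformly over $\|\theta-\theta_0\|\le\varepsilon_n$,
$$\nabla l(\theta)=\sqrt nW_n+n\{\mathcal I_S+o_p(1)\}(\theta-\theta_0).\tag{A.12}$$
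Let $(\hat\theta,\hat x)$ represent a restricted minimizer $\widetilde\beta(\lambda)$.

**Lemma 6.** *If $\lambda^2/n=o(\bar m)$, then w.h.p. restricted minimizers exist, and all satisfy $\|\hat\theta-\theta_0\|\le\varepsilon_n$.*

**Proof.** Any point with $G_n(\beta)\le G_n(\beta_0)$ satisfies $l_n(\beta)-l_n(\beta_0)-C\lambda\|\theta-\theta_0\|\le0$. By convexity of $l_n$, this inequality persists on the segment from $\beta$ to $\beta_0$. Put $\rho^2=n\|\theta-\theta_0\|^2+\|x\|^2$. On the sphere $\rho^2=C_2\bar m$, (A.6), (A.12) and Lemma 4 bound its left side below by $c\rho^2-C\sqrt{\bar m}\rho$. This is positive for $C_2$ large. So the level set lies inside the sphere, which proves the lemma. ∎

We next use the variational form of the penalty, which is Proposition 1 of Huang et al. (2009) in a different parametrization. For $a>0$ and $y\ge0$,
$$ay^\gamma=\inf_{w>0}\big\{wy+(1-\gamma)a^{1/(1-\gamma)}(\gamma/w)^{\gamma/(1-\gamma)}\big\},$$
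and for $y>0$ the infimum is attained at $w=\gamma ay^{\gamma-1}$. Hence $G_n=\inf_w\{l(\theta)+\Psi(\theta,w,x)+\sqrt n\,\Omega(\theta,w)\}$, where
$$\Omega(\theta,w)=\sum_{j\le J_1}\Big\{w_j\|\theta_{A_j\cap S}\|_1+(1-\gamma)\Big(\frac{\lambda c_j}{\sqrt n}\Big)^{1/(1-\gamma)}\Big(\frac\gamma{w_j}\Big)^{\gamma/(1-\gamma)}\Big\}.$$

Suppose $\|\hat\theta-\theta_0\|\le\varepsilon_n$, and put
$$y_j=\|\widetilde\beta_{A_j}\|_1,\qquad\hat w_j=\gamma n^{-1/2}\lambda c_jy_j^{\gamma-1}.$$
Then $(\hat\theta,\hat w,\hat x)$ minimizes $l+\Psi+\sqrt n\,\Omega$ jointly. So Lemma 5 applies to it, uniformly in $\lambda$. In particular,
$$b_j/2\le y_j\le2b_j+\sqrt{m/n}\,\|\hat x\|\le C\bar m/\sqrt n.\tag{A.13}$$
The KKT condition in $\theta$ is
$$\nabla l(\hat\theta)+\nabla_\theta\Psi(\hat\theta,\hat w,\hat x)+\sqrt n\,\xi=0,\qquad\xi_k=\varsigma_k\sum_{j\le J_1:\,k\in A_j}\hat w_j,\tag{A.14}$$
where $\varsigma_k$ is a subgradient of $|\cdot|$ at $\hat\theta_k$.

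**Proof of Theorem 2.** By Theorem 1(i), $\widehat\beta$ is w.h.p. a restricted minimizer. Here $\bar m\asymp\sqrt n$, and Lemma 6 applies.

We first show that $\hat w_j\to_pw_j$. If $\lambda_0=0$, this follows from (A.13). If $\lambda_0>0$, (A.13) confines $\hat w$ to a compact subset of $(0,\infty)^{J_1}$. Moreover, $\hat w$ minimizes
$$n^{-1/2}\min_x\Psi(\hat\theta,\cdot\,,x)+\Omega(\hat\theta,\cdot).$$
By (A.9), this function converges in probability to $\sum_jf_j$, uniformly on compact sets. The limit is continuous and has a unique minimizer, so the claim follows.

By (A.10), $n^{-1/2}\nabla_\theta\Psi(\hat\theta,\hat w,\hat x)\to_p-\mu$. Put $\hat a=\sqrt n(\hat\theta-\theta_0)$. Then (A.12) and (A.14) give
$$W_n-\mu+\{\mathcal I_S+o_p(1)\}\hat a+\xi=o_p(1).$$
Thus $\hat a=O_p(1)$. W.h.p. each $\varsigma_k$ is a subgradient of $\chi_k$ at $\hat a_k$. It follows that $\hat a$ minimizes $V$ with $W$ replaced by $W_n+o_p(1)$. By strong convexity, the minimizer of $V$ is a Lipschitz function of $W$. This proves (i).

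Lemma 5 and $\hat w\to_pw$ give $\|\hat x-x(w)\|^2=o_p(\sqrt n)$, which is $o_p(m_j)$ when $\kappa_j>0$. By the proof of Lemma 4(b), the empirical law of $\{g_k:k\in E_j\}$ converges to $N(0,\sigma^2)$. This proves (ii). ∎

**Proof of Theorem 3.** Put $\kappa=m/\sqrt n\to\infty$ and $\ell=\lambda/(n\alpha_n)$. Then $\bar m\sim m$, $n\alpha_n=n^{\gamma/2}m^{1-\gamma}$, and $\sqrt n\ll n\alpha_n\ll m$. Since $\alpha_n\le\varepsilon_n$, for (i) it suffices to consider minimizers with $\|\hat\theta-\theta_0\|\le\varepsilon_n$. All estimates below hold w.h.p., uniformly in $\lambda$.

By definition,
$$\hat w_j=\gamma c_j\ell\,(\kappa/y_j)^{1-\gamma}.\tag{A.15}$$
Let $w_*=\min_j\hat w_j$, attained at $j_*$. By (A.13), $w_*\ge c\ell$ and $\sqrt n\|\xi\|\le C\lambda$. We distinguish three cases. A small constant $\ell_0\le1$ is chosen in Case 1, and then a large constant $w_0\ge1$ is chosen in Case 3.

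*Case 1: $\ell\le\ell_0$.* Compare $\hat w$ with $(1,\dots,1)$ in the joint minimization. By (A.9) and $\Omega\ge0$,
$$-\sum_jm_j\psi(\hat w_j)\le-m\psi(1)+C\ell^{1/(1-\gamma)}m+o_p(m).$$
For $\ell_0$ small, this gives $\sum_jm_j\psi(\hat w_j)\ge cm$.

*Case 2: $\ell>\ell_0$ and $w_*\le w_0$.* Here $\ell\le C$. By (A.15), $y_{j_*}\ge c\kappa$, so $\|\hat x\|^2\ge cm$ by (A.13). Lemmas 4(b) and 5 again give $\sum_jm_j\psi(\hat w_j)\ge cm$.

The inequality $v\bar\Phi(v)\le\phi(v)$ implies $\psi\le\pi/2$. So in both cases (A.10) and $q\neq0$ give $\|\nabla_\theta\Psi\|\ge cm$, while $\sqrt n\|\xi\|\le Cn\alpha_n=o(m)$. By (A.12) and (A.14),
$$\|\hat\theta-\theta_0\|\ge cm/n\ge c\alpha_n.$$

*Case 3: $\ell>\ell_0$ and $w_*>w_0$.* From $\Psi(\hat\theta,\hat w,\hat x)\le0$ and Lemma 4(c),
$$c\|\hat x\|^2\le\mathcal B(\hat\theta,\hat x)\le\sum_k(g_k^*-w_*)_+|\hat x_k|.$$
Let $\nu=2/(1-\gamma)$. The Cauchy–Schwarz inequality and Lemma 4(a), with exponent $2\nu+2$, give
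$$\|\hat x\|^2+\mathcal B(\hat\theta,\hat x)\le Cmw_*^{-2\nu}.\tag{A.16}$$
By (A.15) and (A.13),
$$c\,\ell_0^{\nu/2}\kappa w_*^{-\nu/2}\le y_{j_*}\le2b_{j_*}+C\kappa w_*^{-\nu}.$$
Choose $w_0$ so large that the last term is at most half of the left side. Then $w_*^{-\nu/2}\le C/\kappa$.

Substituting this in (A.16) and (A.13) gives $y_j\le3b_j$ for every $j\le J_1$. The group $A_1$ contains a nonzero coefficient, for which $|\varsigma_k|=1$. Hence $c\lambda\le\sqrt n\|\xi\|\le C\lambda$. Also, by (A.11) and (A.16),
$$\|\nabla_\theta\Psi\|\le C\sqrt m\,\|\hat x\|+C\mathcal B\le Cm/\kappa^2=o(\sqrt n).$$
Since $\lambda\ge\ell_0n\alpha_n\gg\sqrt n$, (A.12) and (A.14) yield
$$c\ell\alpha_n\le\|\hat\theta-\theta_0\|\le C\ell\alpha_n.\tag{A.17}$$
The three cases together prove (i).

For (ii), let $\ell$ be a constant. Then $\lambda^2/n=\ell^2(m^2/n)^{1-\gamma}=o(m)$, so Lemma 6 applies. Since $w_*\ge c\ell$, Case 3 holds when $\ell$ is large, and (A.17) gives the result. ∎

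**Proof of Proposition 1.** For $\lambda_0>0$, $f_j$ tends to infinity at $0$ and at $\infty$, so minimizers exist. The only term of $f_j$ that involves $\lambda_0$ is a strictly increasing function of $\lambda_0$ times a strictly decreasing function of $w$. Hence every minimizer at a larger $\lambda_0$ is at least every minimizer at a smaller one. The intervals spanned by the sets of minimizers thus have disjoint interiors, and at most countably many of them are nondegenerate.

Let $y(w)=-\kappa_j\psi'(w)$ and $\Gamma(w)=w\{b_j+y(w)\}^{1-\gamma}$. Then $f_j'(w)$ has the sign of $\Gamma(w)-\gamma\lambda_0c_j$. With $v=w/\sigma$, the derivative $\Gamma'(w)$ has the sign of
$$b_j-\frac{2\kappa_j}\sigma\{(2-\gamma)v\bar\Phi(v)-\phi(v)\}.$$

If $\kappa_j\rho_\gamma\le\sigma b_j$, the analytic function $\Gamma$ increases strictly from $0$ to $\infty$. The minimizer is then $\Gamma^{-1}(\gamma\lambda_0c_j)$, which is unique and continuous in $\lambda_0$.

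Otherwise $\Gamma$ decreases strictly on an open interval, and no point of that interval minimizes $f_j$ for any $\lambda_0$. Since $y$ is bounded, the minimizers tend to $0$ as $\lambda_0\to0$ and to $\infty$ as $\lambda_0\to\infty$. They must therefore jump across the interval. ∎
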